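\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{On the exact minimax prediction risk in the spatial functional linear regression model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} A scalar response is regressed on a curve at the $N$ sites of a cube of $\Z^d$, the curves and the noise being polynomially mixing random fields. For Gaussian noise, we determine the minimax prediction risk over a Sobolev ball up to a factor $1+o(1)$, at every non-visited site and without any separability assumption. It is a trace functional of two operators that need not commute. It is attained, also for non-Gaussian noise, by a predictor that knows neither the law of the curves nor that of the noise. We also prove that the smoothing spline has risk $O(N^{-(2m+2q+1)/(2m+2q+2)})$ at every site, under weaker assumptions than those that gave Bouka, Dabo-Niang and Nkiet the order $N^{-1/(2m+2q+2)}$. The spline can nevertheless miss the minimax constant by an arbitrarily large factor.

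\section{Introduction}

\noindent Let a real response $Y_\bi$ and a random curve $X_\bi\in L^2([0,1])$ be attached to each site of $\Z^d$, and suppose that
\begin{equation}\label{model}
Y_\bi=Y^*_\bi+\epsilon_\bi,\qquad Y^*_\bi=\beta_0+\int_0^1\beta(t)X_\bi(t)\,dt ,
\end{equation}
where $(\epsilon_\bi)$ is a centered noise field. The data are collected on $\In=\{1,\dots,n\}^d$, which has $N=n^d$ sites. The aim is to predict $Y^*_{\bi_0}$ at a non-visited site $\bi_0\in\Z^d\setminus\In$.

Crambes, Kneip and Sarda \cite{cks} studied a smoothing spline estimator of $\beta$. For a new curve independent of the sample they obtained the optimal order $N^{-(2m+2q+1)/(2m+2q+2)}$, where $m$ and $q$ measure the regularity of the slope and of the curves. Further minimax rates for independent data can be found in \cite{caiyuan}, \cite{sph} and \cite{yanyao}. The spatial model (\ref{model}) was treated by Bouka, Dabo-Niang and Nkiet \cite{bdn}, and a semi-functional extension in \cite{bpn}. Theorem 2 of \cite{bdn} bounds the prediction error of the spline by $O_p(N^{-1/(2m+2q+2)})$, for a separable covariance and a site at distance at least $\lfloor n^{2d/\theta}\rfloor$ from the sample, $\theta$ being the mixing exponent. (We refer throughout to the arXiv text. The journal version, which we have not consulted, announces an optimal bound, so we claim no priority for the exponent in our Theorem \ref{t1}.) These works concern orders of magnitude. Exact constants, in the line of Pinsker \cite{pinsker}, were found for independent data by Goldenshluger and Tsybakov \cite{gt} and by Meister \cite{meister}.

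Our main result, Theorem \ref{t2}, gives the exact asymptotic minimax risk in (\ref{model}) when both fields are dependent, at all non-visited sites, including those adjacent to the sample. Without separability, dependence does more than change a noise variance: the information is an operator that need not commute with the one defining the loss, and Pinsker's formula has to be replaced. We know of no earlier result of this precision for the model (\ref{model}).

Several ingredients are borrowed. Weighting by an estimated noise spectrum goes back to Hannan \cite{hannan}. Sample splitting and Le Cam's rounding of a preliminary estimate are standard in adaptive estimation (see \cite{bickel}). The duality between linear minimax and Bayes estimation is classical (see \cite{pilz}), and Pathak, Wainwright and Xiao \cite{pwx} showed that a trace functional of the type used here gives the minimax risk for random linear observations up to a constant factor. The Gaussian prior concentrated on the ball is Pinsker's idea.

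Section 2 defines the estimators and Section 3 contains the assumptions and the results. Two examples are worked out in Section 4. All proofs are in Section 5.

\section{Estimation of the slope function}

\noindent We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$; for operators, $\|\cdot\|$ is the operator norm. Fix an integer $m\ge1$ and let $\mathcal H$ be the Sobolev space $W^{m,2}([0,1])$, with inner product $(\cdot,\cdot)$ and norm given by
\[
|b|^2=\|\Pi b\|^2+\|b^{(m)}\|^2 .
\]
Here $\Pi$ is the $L^2$ projection on the polynomials of degree less than $m$. Taylor's formula gives $\|b\|\le|b|$. The symbols $(\cdot,\cdot)$ and $|\cdot|$ are also used in Euclidean spaces. The slope belongs to $\mathcal B=\{b\in\mathcal H:|b|\le R\}$.

The curves are recorded at $t_j=j/p$, $1\le j\le p$. For a function $x$, let $x^{(p)}$ be the step function equal to $x(t_j)$ on $(t_j-1/p,t_j]$. Define $y\in\R^N$ and $A:\mathcal H\to\R^N$ by
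\[
y_\bi=\frac{Y_\bi-\overline Y}{\sqrt N},\qquad (Ab)_\bi=\frac1{p\sqrt N}\sum_{j=1}^pb(t_j)\big(X_\bi(t_j)-\overline X(t_j)\big).
\]
These objects can be formed on any cube, with its own means and cardinality. The smoothing spline of \cite{cks} and \cite{bdn} is
\[
\widehat\beta=\arg\min_{b\in\mathcal H}\Big\{|y-Ab|^2+\rho\Big(\frac1p\sum_{j=1}^p(\Pi_pb)(t_j)^2+\|b^{(m)}\|^2\Big)\Big\},
\]
where $\Pi_pb$ is the least squares polynomial of degree less than $m$ fitted to the values $b(t_j)$.

We now construct a second estimator. On the torus $[-\pi,\pi]^d$, $\int$ denotes the normalized integral. For a continuous even function $w$, let $\Sigma(w)$ be the matrix with entries $\int w(\omega)\cos((\bi-\bj)\cdot\omega)$, indexed by the sites of the cube in use. It is nonnegative when $w\ge0$. Put $L=\lceil n/\ln n\rceil$, $H=\lceil\ln\ln n\rceil$ and
\begin{gather*}
\K_1=\{L+1,\dots,2L\}^d,\qquad \K_2=\{3L+1,\dots,4L\}^d,\\
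\K_0=\{5L+1,\dots,n-L\}^d .
\end{gather*}

\noindent\textit{Step 1.} On $\K_1$, compute $\widehat\varepsilon=y-A(A^*A+L^{-d/2})^{-1}A^*y$ and $\widehat\gamma(\bh)=\sum_{\bi,\bi+\bh\in\K_1}\widehat\varepsilon_\bi\widehat\varepsilon_{\bi+\bh}$. Let $\widetilde\gamma(\bh)$ be the point of $H^{-2d}\Z\cap[-H,H]$ nearest to $\widehat\gamma(\bh)$. Let $\widehat f(\omega)$ be the point of $[1/H,H]$ nearest to the Fej\'er sum
\[
\sum_{|\bh|_\infty<H}\ \prod_{k=1}^d\Big(1-\frac{|h_k|}H\Big)\widetilde\gamma(\bh)\cos(\bh\cdot\omega).
\]

\noindent\textit{Step 2.} On $\K_0$, let $\widehat M$ be the square matrix that minimizes the convex function $\mathcal C(\cdot,\Sigma(\widehat f))$, where
\[
\mathcal C(M,\Sigma')=R^2\|(I-M)A\|^2+\frac{\tr(M\Sigma'M^T)}{\#\K_0}.
\]
The estimator $\widetilde\beta$ is the minimizer of $|Ab-\widehat My|$ over $b\in\mathcal B$ that has the smallest norm.

\medskip

The only inputs of $\widetilde\beta$ are $m$ and $R$. A third estimator dispenses with them. Below, $X^\circ_\bi$ stands either for $X_\bi$, as in \cite{bdn}, or for $X_\bi^{(p)}$; all results hold for both choices. Compute $\widetilde\beta$ for the $H^3$ pairs $(m',R')$ with $1\le m'\le H$ and $R'\in\{1/H,2/H,\dots,H\}$. Let $\beta^\dagger$ be the candidate $b$ that minimizes $\sum_{\bi\in\K_2}(Y_\bi-\overline Y-\langle b,X^\circ_\bi-\overline{X^\circ}\rangle)^2$, the means being taken on $\K_2$.

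To an estimator $b$ we associate the predictor $\overline Y+\langle b,X^\circ_{\bi_0}-\overline{X^\circ}\rangle$, with means over $\In$. The predictors obtained from $\widehat\beta$, $\widetilde\beta$ and $\beta^\dagger$ are denoted by $\widehat Y$, $\widetilde Y$ and $Y^\dagger$.

\section{Assumptions and main results}

\noindent We list the assumptions and compare them with those of \cite{bdn}. We then give the order of the risk of the spline, followed by the exact minimax risk.

\subsection{Assumptions}

Distances in $\Z^d$ are measured in the maximum norm. For two $\sigma$-fields, $\alpha(\mathcal U,\mathcal V)$ is the supremum of $|\p(U\cap V)-\p(U)\p(V)|$ over $U\in\mathcal U$, $V\in\mathcal V$. For a random field, $\alpha_{k,\infty}(u)$ is the supremum of $\alpha$ over the $\sigma$-fields generated on two sets at distance at least $u$, the first of which has at most $k$ sites. Let $X$ be a generic curve, $x_\bi=X_\bi-\E X$, and $\Gamma$ the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\zeta_j$. Put $\|u\|_\Gamma^2=\langle\Gamma u,u\rangle$.

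\begin{assumption}\label{a1}
The field $(X_\bi)$ is strictly stationary, $\|X_\bi\|$ is almost surely bounded by a constant, and $\alpha_{1,\infty}(u)=O(u^{-\theta})$ for some $\theta>d$.
\end{assumption}

\begin{assumption}\label{a2}
$\sum_{l>j}\lambda_l=O(j^{-2q})$ for some $q>1/2$.
\end{assumption}

\begin{assumption}\label{a3}
There is $C$ such that, for all $n,j,l\ge1$,
\[
\mathrm{Var}\Big(\frac1N\sum_{\bi\in\In}\langle x_\bi,\zeta_j\rangle\langle x_\bi,\zeta_l\rangle\Big)\le\frac{C\lambda_j\lambda_l}N .
\]
\end{assumption}

\begin{assumption}\label{a4}
The noise is centered, second-order stationary and independent of $(X_\bi)$. Its covariance function $\gamma$ is absolutely summable.
\end{assumption}

\begin{assumption}\label{a5}
$p$ is so large that $p^{-2}+\E\|x_\bi^{(p)}-x_\bi\|^2=O(n^{-3d})$.
\end{assumption}

\noindent These five assumptions follow from those of Theorem 2 in \cite{bdn}. For the first four, see Assumptions 3--7 there. That theorem also takes $p$ sufficiently large, and Assumption \ref{a5} then requires only mean-square continuity. This is implied by the form $g(|t-u|)$ imposed in \cite{bdn} on the covariance of $X$, since $2(1-h)(g(0)-g(h))=\E\int_0^{1-h}(x_\bi(t+h)-x_\bi(t))^2dt\to0$ as $h\to0$. We do not assume separability, isotropy, $\sum\lambda_j^{1/4}<\infty$, bounded noise, or a minimal distance between $\bi_0$ and the sample.

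Let $f(\omega)=\sum_\bh\gamma(\bh)\cos(\bh\cdot\omega)$ be the spectral density of the noise. The exact constant requires one more assumption.

\begin{assumption}\label{a6}
(i) $\Gamma$ has infinite rank and $\min f>0$. (ii) $2q>1+2d/\theta$. (iii) The noise is strictly stationary, with $\E|\epsilon_\bi|^a<\infty$ for some $a>4\theta/(\theta-d)$. (iv) Both $(X_\bi)$ and $(\epsilon_\bi)$ satisfy $\alpha_{2,\infty}(u)=O(u^{-\theta})$.
\end{assumption}

\noindent Parts (ii) and (iii) also hold in \cite{bdn}, because $\sum\lambda_j^{1/4}<\infty$ gives Assumption \ref{a2} with $q=3/2$. Parts (i) and (iv) are additional. Some condition like (iv) is needed to estimate covariances between sites: a mixture of two finite-range fields with the same marginal law has $\alpha_{1,\infty}(u)=0$ for large $u$, but need not be ergodic.

\subsection{The results}

The risk of a predictor $\check Y$ at the site $\bi_0$ is
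\[
\mathcal R_{\bi_0}(\check Y)=\sup_{\beta_0\in\R,\ \beta\in\mathcal B}\E\big(\check Y_{\bi_0}-Y^*_{\bi_0}\big)^2 .
\]

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, there is $C$ such that, for all large $n$ and all $\rho\in[1/N,1]$,
\[
\sup_{\bi_0\in\Z^d}\mathcal R_{\bi_0}(\widehat Y)\le C\Big(\rho+\frac1{N\rho^{1/(2m+2q+1)}}\Big).
\]
For $\rho\asymp N^{-(2m+2q+1)/(2m+2q+2)}$, the risk is $O(N^{-(2m+2q+1)/(2m+2q+2)})$.
\end{thm}

\noindent The estimator and the choice of $\rho$ are those of Theorem 2 in \cite{bdn}. By Markov's inequality, the conditional error considered there has the same order in probability, so its exponent is multiplied by $2m+2q+1$.

We turn to the exact risk. For $u\in\mathcal H$, the real field $\langle X_\bi,u\rangle$ has summable covariances by Assumption \ref{a1}. Let $g_u$ be its spectral density. Define nonnegative operators $T$ and $J$ on $\mathcal H$ by
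\[
(u,Tu)=\int g_u=\|u\|_\Gamma^2,\qquad (u,Ju)=\int\frac{g_u}f .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T$. Let $\mathcal O$ be the set of nonnegative finite-rank operators $\Omega$ on $\mathcal H$ with $\tr\Omega\le R^2$, and put
\begin{equation}\label{Phi}
\begin{gathered}
S_\Omega(J)=\Omega^{1/2}\big(I+N\Omega^{1/2}J\Omega^{1/2}\big)^{-1}\Omega^{1/2},\\
\Phi_N=\Phi(T,J)=\sup_{\Omega\in\mathcal O}\tr\big(TS_\Omega(J)\big).
\end{gathered}
\end{equation}

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a6},
\[
\sup_{\bi_0\notin\In}\mathcal R_{\bi_0}(\widetilde Y)\le(1+o(1))\,\Phi_N .
\]
If the noise is Gaussian, then also
\[
\inf_{\bi_0\in\Z^d}\ \inf_{\check Y}\ \mathcal R_{\bi_0}(\check Y)\ge(1-o(1))\,\Phi_N .
\]
The inner infimum is over all measurable functions of $(Y_\bi)_{\bi\in\In}$ and of the whole field $(X_\bi)_{\bi\in\Z^d}$. These functions may depend on the laws of the curves and of the noise.
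\end{thm}

\noindent No lower bound on the decay of the eigenvalues is required, and no relation between the eigenfunctions of $\Gamma$ and the Sobolev norm. We always have $N\Phi_N\to\infty$ and $\Phi_N=O(N^{-(2m+2q+1)/(2m+2q+2)})$, by Lemmas \ref{l1}(a) and \ref{l2}(c). Under faster mixing, $m$ and $R$ need not be known.

\begin{thm}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a6} hold and that $\theta(1-2/a)>2d$. Then, for every $m\ge1$ and $R>0$,
\[
\sup_{\bi_0\notin\In}\mathcal R_{\bi_0}(Y^\dagger)\le(1+o(1))\,\Phi_N+O\big((\ln n)^{d+1}/N\big).
\]
The last term is $o(\Phi_N)$ if $\mu_j\ge cj^{-\nu}$ for some $c,\nu>0$.
\end{thm}

\noindent In the separable case, $\Phi_N$ is explicit and can be compared with the risk of the spline.

\begin{cor}\label{c1}
Suppose that Assumptions \ref{a1}--\ref{a6} hold, that $\mu_j\sim c_0j^{-\nu}$ with $c_0>0$, and that
$\mathrm{Cov}(X_\bi(t),X_\bj(u))=\Psi(\bi-\bj)\,\mathrm{Cov}(X(t),X(u))$.
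Let $g$ be the spectral density of $\Psi$, $\sigma_*^2=(\int g/f)^{-1}$ and $\tau^2=\int gf$. Then
\[
\Phi_N\sim\big((\nu+1)c_0R^2\big)^{1/(\nu+1)}\Big(\frac{\nu\,\sigma_*^2}{(\nu+2)N}\Big)^{\nu/(\nu+1)} .
\]
Moreover, for every deterministic sequence $\rho\in[1/N,1]$,
\[
\liminf_{n\to\infty}\ \Phi_N^{-1}\sup_{\bi_0\notin\In}\mathcal R_{\bi_0}(\widehat Y)\ge(\tau^2/\sigma_*^2)^{\nu/(\nu+1)} .
\]
\end{cor}

\noindent By the Cauchy--Schwarz inequality, the last factor exceeds $1$ unless $f$ is constant on $\{g>0\}$.

\section{Two examples}

\noindent Take $m=1$, $q>1/2$ and
\[
X_\bi(t)=\sum_{j\ge1}j^{-q-1/2}\xi_{\bi,j}\sqrt2\cos(\pi jt).
\]
The scores are assumed stationary, uniformly bounded and of finite range; at each site they are centered and uncorrelated, with variance $1$. The noise is a finite moving average of independent Gaussian variables, with $f(\omega)=\sigma^2\prod_k(1+s\cos\omega_k)$ and $0<s<1$. All the assumptions hold for large $\theta$ and $p$. The cosines are eigenvectors of $T$, and $\mu_j=\pi^{-2}j^{-2q-3}$.

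\medskip

\noindent\textbf{Case A.} The score fields are independent moving averages with spectral density $g(\omega)=\prod_k(1+s'\cos\omega_k)$, $|s'|\le1$. Corollary \ref{c1} applies with
\[
\tau^2=\sigma^2\Big(1+\frac{ss'}2\Big)^d,\qquad \sigma_*^2=\sigma^2\Big(\frac{s'}s+\frac{1-s'/s}{\sqrt{1-s^2}}\Big)^{-d}.
\]
For $s'=0$ we get $\tau^2/\sigma_*^2=(1-s^2)^{-d/2}$, which is unbounded as $s\to1$. If moreover $d=2$, $q=1$ and $s=0.8$, the worst-site risk of the spline is asymptotically more than $2.3$ times that of $\widetilde Y$.

\medskip

\noindent\textbf{Case B.} The scores are independent random signs, except that $\xi_{\bi,2j}=\xi_{\bi+(1,0,\dots,0),j}$ for every odd $j$. In the eigenbasis of $T$, the entry $(j,2j)$ of $J$ is then $\sqrt{\mu_j\mu_{2j}}\int\cos(\omega_1)/f\ne0$ for odd $j$. The covariance is not separable and $T$ and $J$ do not commute. Theorems \ref{t1}--\ref{t3} still apply.

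\section*{Conclusion}

\noindent Under polynomial mixing with $\theta>d$, the smoothing spline reaches at every site the order known for independent data. The best possible constant for Gaussian noise is given by (\ref{Phi}). It does not depend on the position of the non-visited site, and spatial dependence enters it only through $J$. Our results concern bounded, densely recorded curves, and the exact constant requires $\min f>0$. For a given non-Gaussian noise we prove only that $\Phi_N$ is attained.

\section{Proofs}

\noindent Throughout, $n$ is large, and the constants $C,c>0$ do not depend on $n$, $\rho$, $\bi_0$, $\beta_0$ or $\beta\in\mathcal B$. The site index $0$ stands for $\bi_0$. We write $\E_\epsilon$ and $\p_\epsilon$ for conditioning on the whole field $(X_\bi)$, $\preceq$ for the order of self-adjoint operators, and $\Sigma=\Sigma(f)$ for the covariance matrix of the noise.

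\subsection{Preliminaries and a useful lemma}

We use two covariance inequalities, in which $\alpha=\alpha(\sigma(U),\sigma(U'))$ and $C$ is absolute. For bounded variables in a separable Hilbert space \cite{dp},
\begin{equation}\label{DP}
|\E(U,U')-(\E U,\E U')|\le C\alpha\,\|U\|_{L^\infty}\|U'\|_{L^\infty}.
\end{equation}
For real variables and $1/s+1/s'<1$ \cite{davydov},
\begin{equation}\label{Dav}
|\mathrm{Cov}(U,U')|\le C\alpha^{1-1/s-1/s'}\|U\|_{L^s}\|U'\|_{L^{s'}} .
\end{equation}

Let $\iota:\mathcal H\to L^2$ be the embedding and $Z_\bi=\iota^*x_\bi$. Then $(Z_\bi,u)=\langle x_\bi,u\rangle$, $|Z_\bi|\le C$ and $T=\iota^*\Gamma\iota=\E Z_\bi\otimes Z_\bi$. Put
\[
(A_0u)_\bi=\frac{\langle x_\bi,u\rangle}{\sqrt N},\qquad(A_1u)_\bi=\frac{\langle x_\bi-\overline x,u\rangle}{\sqrt N},\qquad\varepsilon_\bi=\frac{\epsilon_\bi}{\sqrt N}.
\]
With $\mathbf 1$ the vector of ones,
\begin{equation}\label{y}
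y=A\beta+\varepsilon+e,\qquad e=(A_1-A)\beta-\overline\epsilon N^{-1/2}\mathbf 1 .
\end{equation}
For every finite set $F$ of sites we have
\begin{equation}\label{basic}
\E\overline\epsilon^2\le\frac CN,\qquad\E\Big\|\sum_{\bi\in F}x_\bi\Big\|^2\le C\#F,\qquad\E\|A-A_1\|_\HS^2\le Cn^{-3d}.
\end{equation}
The first two bounds follow from Assumption \ref{a4} and (\ref{DP}). The third holds on every cube. It follows from Assumption \ref{a5} and the inequality
$|\langle u^{(p)},x^{(p)}\rangle-\langle u,x\rangle|\le C|u|(\|x^{(p)}-x\|+\|x\|/p)$.

Given $\bi_0$ and an integer $1\le\ell\le n/2$, the \emph{$\ell$-split} $\In=Q\cup F$ is defined as follows. If no site of $\In$ is at distance less than $\ell/2$ from $\bi_0$, then $Q=\emptyset$. Otherwise $Q\subset\In$ is a cube of side $\ell$ containing all such sites. In both cases $F=\In\setminus Q$. Thus $\#F\ge N/2$, $F$ is at distance at least $\ell/2$ from $\bi_0$, and every site of $Q$ is within $2\ell$ of $\bi_0$.

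For $t\in(0,1]$ put
\[
T_t=T+tI,\qquad V_\bi=T_t^{-1/2}Z_\bi,\qquad k=\E|V_\bi|^2=\sum_j\frac{\mu_j}{\mu_j+t},\qquad r=t^{-1/(2q+1)}.
\]

\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a3}:

\noindent(a) $\mu_j\le Cj^{-(2m+2q+1)}$ and $k\le Ct^{-1/(2m+2q+1)}$.

\noindent(b) $\E|V_\bi|^4\le Cr^2$ and, for every cube $Q$,
\[
\E\Big\|\sum_{\bi\in Q}(V_\bi\otimes V_\bi-TT_t^{-1})\Big\|_\HS^2\le Cr^2\#Q .
\]
(c) Let $F$ be $\In$ or come from an $\ell$-split. Let $\overline x_F$ and $\Gamma_F$ be the averages of $x_\bi$ and $x_\bi\otimes x_\bi$ over $F$. There is a function $\Xi\ge\|\overline x_F\|$ of $(X_\bi)_{\bi\in F}$ such that $\E\Xi^2\le C/N$ and
\[
|\langle u,(\Gamma_F-\Gamma)v\rangle|\le\Xi\,\big(\|u\|_\Gamma\|v\|+\|u\|\,\|v\|_\Gamma\big),\qquad u,v\in L^2 .
\]
\end{lem}

\noindent\textit{Proof.} (a) Assumption \ref{a2} gives $\lambda_j\le Cj^{-2q-1}$. The singular values of $\iota$ satisfy $s_j(\iota)\le Cj^{-m}$, by piecewise polynomial approximation. Both claims follow from $\mu_{2j-1}=s_{2j-1}(\Gamma^{1/2}\iota)^2\le\lambda_js_j(\iota)^2$.

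(b) We have $V_\bi=U(\Gamma+t)^{-1/2}x_\bi$ with $U=T_t^{-1/2}\iota^*(\Gamma+t)^{1/2}$, and $UU^*\preceq I$. Expanding in the basis $(\zeta_j)$ and using Assumption \ref{a3} bounds the displayed expectation by $C\#Q\,(\sum_j\lambda_j/(\lambda_j+t))^2\le Cr^2\#Q$. For the fourth moment, take a one-point cube and use $\|TT_t^{-1}\|_\HS^2\le k\le Cr$.

(c) The argument is close to the proof of Theorem 3 in \cite{cks}. Put $D_{jl}=\langle\zeta_j,(\Gamma_F-\Gamma)\zeta_l\rangle$. Indices with a zero eigenvalue can be omitted, since their scores vanish almost surely. A sum over $F$ is a difference of two sums over cubes, so $\E D_{jl}^2\le C\lambda_j\lambda_l/N$. Let
\[
\Xi^2=\|\overline x_F\|^2+\sum_{j\le l}D_{jl}^2/\lambda_j .
\]
Then $\E\Xi^2\le CN^{-1}(1+\sum_ll\lambda_l)\le C/N$, because $2q>1$. By the Cauchy--Schwarz inequality, $\sum_{j\le l}|\langle u,\zeta_j\rangle\langle v,\zeta_l\rangle D_{jl}|\le\Xi\|u\|_\Gamma\|v\|$. The terms with $j>l$ are treated symmetrically. \hfill$\Box$

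\medskip

Part (c) with $u=v$ gives $|\langle u,\Gamma_Fu\rangle^{1/2}-\|u\|_\Gamma|\le2\Xi\|u\|$. For $F=\In$ it follows that
\begin{equation}\label{norms}
\big|\,|A_1u|-\|u\|_\Gamma\big|\le3\Xi\|u\|,\qquad u\in L^2 .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

We take $t=\rho$ and write $\widehat T=A_1^*A_1$.

\medskip

\noindent\textit{Removing the discretization.} The penalty defining $\widehat\beta$ is $\rho(b,Pb)$ with $\|P-I\|\le C/p$. Indeed, the Riemann sums that determine $\Pi_pb$ differ from the corresponding integrals by $O(|b|/p)$ for the moments of $b$, and by $O(1/p)$ for the Gram matrix. Hence $\widehat\beta=P^{-1/2}G(AP^{-1/2})y$, where $G(B)=(B^*B+\rho)^{-1}B^*$. The operator $G(B)$ is a block of the resolvent, at the point $\sqrt{-\rho}$, of the self-adjoint operator $\left(\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right)$. So $\|G(B)\|\le\rho^{-1/2}$ and $\|G(B)-G(B')\|\le\|B-B'\|/\rho$. Since $\E_\epsilon|y|^2\le C$, we obtain from (\ref{basic})
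\[
\E_\epsilon|\widehat\beta|^2\le C/\rho,\qquad\E|\widehat\beta-G(A_1)y|^2\le C\rho^{-2}N^{-3}\le C/N .
\]
Put $b=\rho(\widehat T+\rho)^{-1}\beta$ and $\Delta=G(A_1)y-\beta=G(A_1)\varepsilon-b$. Then $|b|\le R$ and $|A_1b|^2\le\rho R^2$. As $\Sigma\preceq CI$ and $N\rho\ge1$,
\begin{equation}\label{bv}
\E_\epsilon(z,\Delta)^2\le(z,b)^2+\frac CN\big(z,(\widehat T+\rho)^{-1}z\big)\le C|z|^2,\qquad z\in\mathcal H .
\end{equation}
When $X^\circ=X$, the prediction error is $\overline\epsilon+(Z_0-\overline Z,\widehat\beta-\beta)$. Using step functions adds a term with mean square at most $C\rho^{-1}N^{-3}$. By (\ref{basic}) and (\ref{bv}) with $z=\overline Z$,
\begin{equation}\label{red}
\E\big(\widehat Y_{\bi_0}-Y^*_{\bi_0}-(Z_0,\Delta)\big)^2\le C/N .
\end{equation}
It remains to bound the expectation of the two terms in the middle of (\ref{bv}) for $z=Z_0$.

Let $\ell=\lfloor\rho^{-1/d}/2\rfloor\le n/2$. If $\ell=0$, then $\rho>2^{-d}$ and (\ref{bv}) suffices. Otherwise $\ell^d\asymp1/\rho$. Take the $\ell$-split, the corresponding $\Xi$, and put
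\[
\Lambda=\min(1,|V_0|^2\Xi^2).
\]

\noindent\textit{The variance term.} The root mean square of $(Z_\bi-\overline Z,v)$ over $F$ is at most $\sqrt2|A_1v|$. Hence $|(\overline Z,v)|\le\sqrt2|A_1v|+\Xi|v|$, and Lemma \ref{l1}(c) yields
\begin{equation}\label{far}
\|v\|_\Gamma+|(\overline Z,v)|\le5|A_1v|+4\Xi|v|,\qquad v\in\mathcal H .
\end{equation}
Thus $T_\rho\preceq C(1+\Xi^2/\rho)(\widehat T+\rho)$. The variance term is also bounded, and $N\rho\ge1$, so
\begin{equation}\label{var}
N^{-1}\big(Z_0,(\widehat T+\rho)^{-1}Z_0\big)\le C\big(|V_0|^2/N+\Lambda\big).
\end{equation}

\noindent\textit{The bias term.} Recall that $(Z_0,b)^2\le C$. If $\Xi^2>\rho$, then (\ref{far}) gives $(b,T_\rho b)\le C\Xi^2$, and so $(Z_0,b)^2\le C\Lambda$.

Suppose now that $\Xi^2\le\rho$. Then $\|b\|_\Gamma+|(\overline Z,b)|\le C\sqrt\rho$. The vector $u=T_\rho^{-1}Z_0$ satisfies $\|u\|_\Gamma\le|V_0|$ and $|u|\le|V_0|/\sqrt\rho$. We have $(Z_0,b)=\rho(u,\beta)-(u,(\widehat T-T)b)$ and
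\begin{align*}
(u,(\widehat T-T)b)={}&\frac{\#F}N\Big[\langle u,(\Gamma_F-\Gamma)b\rangle-\langle u,\overline x_F\rangle(\overline Z,b)\Big]-\frac{\#Q}N(u,Tb)\\
&+\frac1N\sum_{\bi\in Q}(V_0,V_\bi)(Z_\bi-\overline Z,b).
\end{align*}
The bracket is at most $C\Xi|V_0|$ in absolute value. The square of the second term is at most $C|V_0|^2/N$, because $\rho\,\#Q\le1$. To the last term we apply the Cauchy--Schwarz inequality and $|A_1b|^2\le\rho R^2$. In both cases, therefore,
\begin{equation}\label{bias}
(Z_0,b)^2\le C\Big(\rho^2(Z_0,T_\rho^{-1}\beta)^2+\frac{|V_0|^2}N+\frac\rho N\sum_{\bi\in Q}(V_0,V_\bi)^2+\Lambda\Big).
\end{equation}

\noindent\textit{Expectations.} The first two terms in parentheses have expectations $\rho^2\|T_\rho^{-1}\beta\|_\Gamma^2\le\rho R^2$ and $k/N$.

For the third, let $Q'$ be a cube of side $4\ell$. Every $\bh$ with $|\bh|_\infty\le2\ell$ is the difference of at least $(2\ell)^d$ ordered pairs of sites of $Q'$. All terms being nonnegative, stationarity and Lemma \ref{l1}(b) give
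\[
\sum_{\bi\in Q}\E(V_0,V_\bi)^2\le\frac1{(2\ell)^d}\,\E\Big\|\sum_{\bi\in Q'}V_\bi\otimes V_\bi\Big\|_\HS^2\le C(\ell^dk+r^2)\le\frac{C(k+1)}\rho .
\]

Finally, let $\mathcal A_j=\{2^j<|V_0|^2\le2^{j+1}\}$ for $j\ge0$. Since $|V_0|^2\le C/\rho$, at most $C\ln(2/\rho)$ of these events have positive probability. We have
\[
\Lambda\le\Xi^2+\sum_j1_{\mathcal A_j}\min(1,2^{j+1}\Xi^2).
\]
As $\Xi$ depends only on the curves in $F$, (\ref{DP}) gives
\[
\E\Lambda\le(1+2k)\E\Xi^2+C\rho^{\theta/d}\ln(2/\rho)\le C\big((k+1)/N+\rho\big),
\]
where we used $\theta>d$. Inserting these bounds in (\ref{var}) and (\ref{bias}), and using (\ref{bv}), (\ref{red}) and Lemma \ref{l1}(a), completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

In this subsection Assumptions \ref{a1}--\ref{a6} hold, $t=1/N$ and $T_*=T+I/N$. Assumption \ref{a6}(ii) gives
\begin{equation}\label{r}
r^2=o\big(N^{\theta/(\theta+d)}\big).
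\end{equation}
The notation (\ref{Phi}) is also used for other nonnegative operators $T'$, $J'$.

\subsubsection{Lemmas}

\begin{lem}\label{l2}
The following hold uniformly in $\Omega\in\mathcal O$.

\noindent(a) $S_\Omega(J)\preceq\Omega$, $S_\Omega(J)\preceq CN^{-1}T_*^{-1}$, and $S_{z\Omega}(J)\succeq zS_\Omega(J)$ for $0<z\le1$.

\noindent(b) Let $\eta>0$ be small. If $J'\preceq J+\eta T_*$, then $S_\Omega(J')\succeq(1-C\eta)S_\Omega(J)$. If $J'\succeq J-\eta T_*$, then $S_\Omega(J')\preceq(1+C\eta)S_\Omega(J)$.

\noindent(c) For every $j\ge1$, $c\min(j/N,\mu_j)\le\Phi_N\le C(j/N+\mu_{j+1})$. In particular $N\Phi_N\to\infty$. If $T'\preceq2T+zI$ with $z\ge0$, and $J'\succeq T'/\max f$, then $\Phi(T',J')\le C(\Phi_N+z)$.
\end{lem}

\begin{lem}\label{l3}
Let $\Sigma'$ be positive definite and let $N$ be the cardinality of the cube on which $A$ is formed. Then $\mathcal C(\cdot,\Sigma')$ has a unique minimizer $M'$, and
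\[
\mathcal C(M',\Sigma')=\Phi(A^*A,A^*\Sigma'^{-1}A),\qquad\|M'\|^2\le\|\Sigma'\|\,\|\Sigma'^{-1}\| .
\]
\end{lem}

\begin{lem}\label{l4}
Let $w_1,w_2,w_3$ be continuous and even, $w=w_1w_2w_3$ and $B=\Sigma(w_1)\Sigma(w_2)\Sigma(w_3)$. Let $T[w]$ be the self-adjoint operator with $(u,T[w]u)=\int wg_u$. Then
\[
\big\|T_*^{-1/2}(A^*BA-T[w])T_*^{-1/2}\big\|\to0\quad\text{in probability.}
\]
The same is true with $A_0$ or $A_1$ in place of $A$.
\end{lem}

\begin{lem}\label{l5}
Let $\check\beta$ depend only on the data in $\K_0\cup\K_1\cup\K_2$, and suppose that $\|\check\beta-\beta\|\le z$ for a number $z\ge1$. For $\bi_0\notin\In$, its predictor satisfies
\[
\big(\E(\check Y_{\bi_0}-Y^*_{\bi_0})^2\big)^{1/2}\le\big(\E\|\check\beta-\beta\|_\Gamma^2\big)^{1/2}+CzN^{-1/2}.
\]
\end{lem}

\subsubsection{Proofs}

\noindent\textbf{Proof of Lemma \ref{l2}.} We have $T/\max f\preceq J\preceq T/\min f$ and $\Omega\preceq R^2I$. Hence
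\[
N\Omega^{1/2}T_*\Omega^{1/2}\preceq C\big(I+N\Omega^{1/2}J\Omega^{1/2}\big).
\]
This is equivalent to the second claim of (a), and it gives (b) because inversion reverses the order. The rest of (a) is immediate from (\ref{Phi}).

Put $\varphi(x)=x/(1+x)$. Then
\[
\Phi(T',T')=N^{-1}\sup_{\Omega\in\mathcal O}\tr\varphi(N\Omega^{1/2}T'\Omega^{1/2}).
\]
By order reversal again, $\Phi_N\asymp\Phi(T,T)$, and $\Phi(T',J')\le C\Phi(T',T')$ in the situation of (c). The function $\tr\varphi$ is increasing on nonnegative finite-rank operators. Since $\varphi$ is $1$-Lipschitz, monotonicity of eigenvalues gives $\tr\varphi(K+K')\le\tr\varphi(K)+\tr K'$. Together with $\varphi(2x)\le2\varphi(x)$, this proves the last claim. It also proves the upper bound on $\Phi_N$, because $T$ is at most $\mu_{j+1}I$ plus a nonnegative operator of rank $j$. For the lower bound, take for $\Omega$ the projection on the first $j$ eigenvectors of $T$, multiplied by $R^2/j$. All the $\mu_j$ are positive, since $\mathcal H$ is dense in $L^2$ and $\Gamma$ has infinite rank. Thus $N\Phi_N\to\infty$. \hfill$\Box$

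\medskip

\noindent\textbf{Proof of Lemma \ref{l3}.} The matrices $K=A\Omega A^*$, $\Omega\in\mathcal O$, form a compact convex set, and
\[
\mathcal C(M,\Sigma')=\max_K\big\{\tr((I-M)K(I-M)^T)+N^{-1}\tr(M\Sigma'M^T)\big\}.
\]
The expression in braces is affine in $K$, and strictly convex and coercive in $M$. It therefore has a saddle point. For fixed $K$, it is the Bayes risk of $My$ as an estimator of $A\beta$, when $\beta\sim\mathcal N(0,\Omega)$ and $y\sim\mathcal N(A\beta,\Sigma'/N)$. It is minimized only by $M=K(K+\Sigma'/N)^{-1}$. The posterior covariance of $\beta$ is $S_\Omega(A^*\Sigma'^{-1}A)$, so the minimum is $\tr(A^*A\,S_\Omega(A^*\Sigma'^{-1}A))$. This proves the identity. For such an $M$, the matrix $\Sigma'^{-1/2}M\Sigma'^{1/2}$ is symmetric with spectrum in $[0,1]$, which proves the norm bound. \hfill$\Box$

\medskip

\noindent\textbf{Proof of Lemma \ref{l4}.} By Lemma \ref{l1}(b) and (\ref{r}), $\|A_0T_*^{-1/2}\|=O_p(1)$. By (\ref{basic}), $\|(A-A_1)T_*^{-1/2}\|=o_p(1)$. Moreover $\|(A_1-A_0)T_*^{-1/2}\|=|\overline V|$. Since $|V_\bi|^2\le CN$, (\ref{DP}) and dominated convergence give
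\[
\E|\overline V|^2\le\sum_\bh\min\big(k/N,\,C(1+|\bh|_\infty)^{-\theta}\big)\to0 .
\]
So it suffices to treat $A_0$. Both $\|\Sigma(w)\|$ and $\|T_*^{-1/2}T[w]T_*^{-1/2}\|$ are at most $\max|w|$. By uniform approximation we may thus assume that the $w_j$ are trigonometric polynomials.

Then $B$ has bounded entries and a fixed band, and it coincides with $\Sigma(w)$ in all rows beyond a fixed distance from the boundary. We have
\[
T_*^{-1/2}A_0^*BA_0T_*^{-1/2}=\sum_\bh\frac1N\sum_\bi B_{\bi,\bi+\bh}\,V_\bi\otimes V_{\bi+\bh},
\]
with a fixed finite set of lags $\bh$. As $\|\E V_\bi\otimes V_{\bi+\bh}\|\le1$, the expectation of this operator is within $O(1/n)$ of $T_*^{-1/2}T[w]T_*^{-1/2}$.

Fix $\bh$ and put $U_\bi=V_\bi\otimes V_{\bi+\bh}/r$, so that $\E\|U_\bi\|_\HS^2\le C$. For $z\ge1$, replacing $U_\bi$ by $U_\bi1\{\|U_\bi\|_\HS\le z\}$ costs at most $C/z$ in $L^1$. By (\ref{DP}) and Assumption \ref{a6}(iv), the covariance of two truncated variables at distance $x$, for the Hilbert--Schmidt inner product, is at most $C\min(1,z^2x^{-\theta})$ in absolute value. The sum of this bound over $\Z^d$ is at most $Cz^{2d/\theta}$. The centered sum of lag $\bh$ thus has expected Hilbert--Schmidt norm at most
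\[
Cr\big(z^{-1}+z^{d/\theta}N^{-1/2}\big).
\]
With $z=N^{\theta/(2\theta+2d)}$ this is $O(r/z)$, which tends to $0$ by (\ref{r}). \hfill$\Box$

\medskip

\noindent\textbf{Proof of Lemma \ref{l5}.} By (\ref{basic}) and Assumption \ref{a5}, the prediction error differs from $\langle x_0,\check\beta-\beta\rangle$ by a term with mean square at most $Cz^2/N$. The operator $\E_\epsilon[(\check\beta-\beta)\otimes(\check\beta-\beta)]$ on $L^2$ has Hilbert--Schmidt norm at most $z^2$. It depends only on curves at distance at least $L$ from $\bi_0$. Applying (\ref{DP}) to it and to $x_0\otimes x_0$ gives
\[
\big|\E\langle x_0,\check\beta-\beta\rangle^2-\E\|\check\beta-\beta\|_\Gamma^2\big|\le Cz^2L^{-\theta}\le Cz^2/N .
\]
\hfill$\Box$

\medskip

\noindent\textbf{Proof of the upper bound in Theorem \ref{t2}.}

\medskip

\noindent\textit{The estimated spectral density.} For a positive function $w$, put $\chi_w=\max(\sup w/f,\sup f/w)$. The function $\widehat f$ takes its values in a deterministic set with at most $(2H^{2d+1}+1)^{(2H)^d}=n^{o(1)}$ elements, and $\chi_{\widehat f}\le CH$.

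We first work on $\K_1$. Let $\mathcal D$ be the event that $\|A-A_1\|_\HS\le n^{-d/2}$ there. By (\ref{basic}), $\p(\mathcal D^c)\le Cn^{-2d}$. With $G=A(A^*A+L^{-d/2})^{-1}A^*$, equation (\ref{y}) gives
\[
\widehat\varepsilon-\varepsilon=(I-G)(A\beta+e)-G\varepsilon .
\]
Here $|(I-G)A\beta|^2\le R^2L^{-d/2}$ and $\tr G^2\le L^{d/2}\|A\|_\HS^2$. On $\mathcal D$ we thus have $\E_\epsilon|\widehat\varepsilon-\varepsilon|^2\le CL^{-d/2}$. For $|\bh|_\infty<H$, the sum $\sum\varepsilon_\bi\varepsilon_{\bi+\bh}$ has expectation $\gamma(\bh)+O(H/L)$. Its variance is $O(H^d/L^d)$, by (\ref{Dav}) and $\theta(1-4/a)>d$. Hence $\E_\epsilon|\widehat\gamma(\bh)-\gamma(\bh)|\le CL^{-1/4}$ on $\mathcal D$.

With conditional probability at least $1-CH^{3d}L^{-1/4}$, all these errors are at most $H^{-2d}$. In that case Fej\'er's theorem bounds $\max|\widehat f-f|$ by a deterministic $o(1)$. Consequently, uniformly on $\mathcal D$ and in $\beta\in\mathcal B$,
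\begin{equation}\label{chi}
\E_\epsilon\chi_{\widehat f}^2\le1+o(1).
\end{equation}

From now on $A,y,\varepsilon,e,\Sigma$ and $N$ refer to $\K_0$. This changes $N$, and hence $\Phi_N$, by a factor $1+o(1)$.

\medskip

\noindent\textit{The risk when $f$ is known.} Let $\mathcal C_0=\min_M\mathcal C(M,\Sigma)=\Phi(A^*A,A^*\Sigma^{-1}A)$ and $W=\Sigma(1/f)$. We have $\Sigma^{-1}\succeq2W-W\Sigma W$ and $T[1/f]=J$. For fixed small $\eta$, Lemma \ref{l4} shows that, with probability tending to $1$,
\[
A^*A\preceq T+\eta T_*,\qquad A^*\Sigma^{-1}A\succeq J-\eta T_* .
\]
On this event $\mathcal C_0\le(1+C\eta)\Phi_N+C/N$, by Lemma \ref{l2}(a),(b).

By (\ref{norms}), the variable $\Xi'=3\Xi+\|A-A_1\|$ satisfies
\begin{equation}\label{norms2}
\E\Xi'^2\le C/N,\qquad\big|\,|Au|-\|u\|_\Gamma\big|\le\Xi'|u|\quad(u\in\mathcal H).
\end{equation}
So $A^*A\preceq2T+2\Xi'^2I$, and Lemma \ref{l2}(c) gives $\mathcal C_0\le C(\Phi_N+\Xi'^2)$ in all cases. Since $N\Phi_N\to\infty$ and $\eta$ is arbitrary,
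\begin{equation}\label{oracle}
\E\,\mathcal C_0\le(1+o(1))\Phi_N .
\end{equation}

\noindent\textit{Replacing $f$ by $\widehat f$.} For each possible value $w$ of $\widehat f$, let $M_w$ minimize $\mathcal C(\cdot,\Sigma(w))$. It depends only on the curves. Since $\chi_w^{-1}\Sigma\preceq\Sigma(w)\preceq\chi_w\Sigma$, the definition of $M_w$ and Lemma \ref{l3} give
\[
\mathcal C(M_w,\Sigma)\le\chi_w^2\,\mathcal C_0,\qquad\|M_w\|\le C\chi_w .
\]
If $\mathcal F$ is generated by the noise on a set at distance at least $L$ from $\{\bi,\bj\}$, then (\ref{Dav}) yields
\begin{equation}\label{cond}
\E|\E(\epsilon_\bi|\mathcal F)|+\E|\E(\epsilon_\bi\epsilon_\bj|\mathcal F)-\gamma(\bi-\bj)|\le\delta_n:=CL^{-\theta(1-2/a)} .
\end{equation}
Note that $N\delta_n\le Cn^{-c}$. Given the curves, the event $\mathcal E_w=\{\widehat f=w\}$ depends only on the noise in $\K_1$. With $P_w=\p_\epsilon(\mathcal E_w)$, it follows that
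\[
|\E_\epsilon[1_{\mathcal E_w}\varepsilon]|\le\delta_n,\qquad\big\|\E_\epsilon[1_{\mathcal E_w}\varepsilon\varepsilon^T]-P_w\Sigma/N\big\|\le\delta_n .
\]
Expanding the square and using $\|M_w\|_\HS^2\le CN\mathcal C(M_w,\Sigma)$, we get
\begin{gather*}
\E_\epsilon\big[1_{\mathcal E_w}|(M_w-I)A\beta+M_w\varepsilon|^2\big]\le(P_w+CN\delta_n)\chi_w^2\,\mathcal C_0,\\
\E_\epsilon[1_{\mathcal E_w}\overline\epsilon^2]\le C(P_w+N\delta_n)/N .
\end{gather*}
We sum over the $n^{o(1)}$ values of $w$ and use (\ref{chi}). On $\mathcal D$,
\begin{gather*}
\E_\epsilon|(\widehat M-I)A\beta+\widehat M\varepsilon|^2\le(1+o(1))\,\mathcal C_0,\\
\E_\epsilon|\widehat Me|^2\le C/N+CH^2\|A-A_1\|^2 .
\end{gather*}
By (\ref{y}), (\ref{basic}) and (\ref{oracle}), $\E[1_{\mathcal D}|\widehat My-A\beta|^2]\le(1+o(1))\Phi_N$.

The vector $A\widetilde\beta$ is the projection of $\widehat My$ on the compact convex set $A\mathcal B$, which contains $A\beta$. Hence (\ref{norms2}) gives $\|\widetilde\beta-\beta\|_\Gamma\le|\widehat My-A\beta|+2R\Xi'$. On $\mathcal D^c$ we use $\|\widetilde\beta-\beta\|_\Gamma\le C$. Therefore
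\begin{equation}\label{up}
\sup_{\beta\in\mathcal B}\E\|\widetilde\beta-\beta\|_\Gamma^2\le(1+o(1))\Phi_N,
\end{equation}
and Lemma \ref{l5} concludes. All these bounds are uniform for $R$ in a compact subset of $(0,\infty)$. \hfill$\Box$

\medskip

\noindent\textbf{Proof of the lower bound in Theorem \ref{t2}.} We work on $\In$ and fix a small $\eta>0$.

\medskip

\noindent\textit{The prior.} Choose $\Omega'\in\mathcal O$ with $\tr(TS_{\Omega'}(J))\ge\Phi_N-1/N$, and let $s=\lceil(N\Phi_N)^{1/2}\rceil$. Replace the $s$ largest eigenvalues of $\Omega'$ by $0$. This changes $T^{1/2}S_{\Omega'}(J)T^{1/2}$ by an operator of rank at most $4s$, whose norm is at most $C/N$ by Lemma \ref{l2}(a). The trace thus changes by $O(s/N)=o(\Phi_N)$. Multiply the modified $\Omega'$ by $1-\eta$, call the result $\Omega$, and put $S=S_\Omega(J)$. Then
\[
\tr\Omega\le(1-\eta)R^2,\qquad\|\Omega\|\le R^2/s,\qquad\tr(TS)\ge(1-\eta-o(1))\Phi_N .
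\]
Draw $\beta\sim\mathcal N(0,\Omega)$ independently of the curves and the noise, and set $\beta_0=-\langle\beta,\E X\rangle$. Since $\mathrm{Var}(|\beta|^2)=2\tr\Omega^2\le2R^4/s$, we have $\pi_n:=\p(\beta\notin\mathcal B)\to0$.

Given all the curves and the observed responses, $Y^*_{\bi_0}=(Z_0,\beta)$ is normal with variance
\[
\sigma_0^2=\big(Z_0,S_\Omega(\widehat J)Z_0\big),\qquad\widehat J=A_0^*\Sigma^{-1}A_0 .
\]
Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Let $\xi$ be standard normal. For any predictor and any $z>0$, we thus have on $\{\sigma_0>0\}$
\[
\p\big((\check Y_{\bi_0}-Y^*_{\bi_0})^2>z\sigma_0^2,\ \beta\in\mathcal B\ \big|\ (X_\bi)\big)\ge\big(\p(\xi^2>z)-\pi_n\big)_+ .
\]
Integrating in $z$ and taking expectations gives, uniformly in $\check Y$ and $\bi_0$,
\begin{equation}\label{bayes}
\mathcal R_{\bi_0}(\check Y)\ge(1-o(1))\,\E\sigma_0^2 .
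\end{equation}

\noindent\textit{The dependence between $Z_0$ and $\widehat J$.} We have $\Sigma^{-1}\preceq W=\Sigma(1/f)$. Indeed, for vectors $v,v'$ with Fourier sums $\hat v,\hat v'$,
\[
2(v,v')-(v',\Sigma v')=\int\big(2\,\mathrm{Re}\,\hat v\,\overline{\hat v'}-f|\hat v'|^2\big)\le\int|\hat v|^2/f,
\]
and the supremum of the left side over $v'$ is $(v,\Sigma^{-1}v)$.

Take the $\ell$-split with $\ell=\lceil N^{1/\theta}\rceil=o(n)$. Write $A_0=A_F+A_Q$, where each term keeps the rows of the indicated set and has zeros elsewhere. Let
\[
\mathcal G_Q=\{\|A_QT_*^{-1/2}\|\le\eta\},\qquad\mathcal G_F=\{A_F^*WA_F\preceq J+\eta T_*\}.
\]
Since $\|A_QT_*^{-1/2}\|^2=\|N^{-1}\sum_QV_\bi\otimes V_\bi\|$ and $\#Q/N\to0$, Lemma \ref{l1}(b) gives
\[
\p(\mathcal G_Q^c)\le C_\eta r^2\ell^d/N^2\to0 .
\]
This holds for every $\eta$. Together with Lemma \ref{l4}, it shows that $\p(\mathcal G_F)\to1$ uniformly in $\bi_0$.

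On $\mathcal G_F\cap\mathcal G_Q$ we have $\widehat J\preceq A_0^*WA_0\preceq J+C\eta T_*$. There, by Lemma \ref{l2}(b), $\sigma_0^2\ge(1-C\eta)U$, where $U=(Z_0,SZ_0)$. We have $\E U=\tr(TS)$ and, by Lemma \ref{l2}(a), $0\le U\le C\min(1,|V_0|^2/N)$. The event $\mathcal G_F$ depends only on the curves in $F$, so (\ref{DP}) gives
\[
\E[U1_{\mathcal G_F}]\ge\p(\mathcal G_F)\tr(TS)-C/N .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{l1}(b),
\[
\E[U1_{\mathcal G_Q^c}]\le C_\eta r^2\ell^{d/2}/N^2\le C_\eta/N,
\]
where we used (\ref{r}) and $\ell^{d/2}\le CN^{d/(2\theta)}\le CN^{d/(\theta+d)}$. Hence $\E\sigma_0^2\ge(1-C\eta-o(1))\Phi_N$ uniformly in $\bi_0$. As $\eta$ is arbitrary, (\ref{bayes}) gives the result. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

We work on $\K_2$. Let $A^\circ$ be the operator on $L^2$ defined like $A_1$ with $X^\circ$ in place of $X$. Then $\E\|A^\circ-A_1\|^2\le Cn^{-3d}$. For each candidate $b$ put $\Delta_b=A^\circ(b-\beta)$, and let
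\[
U=|(A_1-A^\circ)\beta|+\max_b\frac{|(\varepsilon,\Delta_b)|}{|\Delta_b|},\qquad\text{with }0/0=0 .
\]
The coordinates of $\Delta_b$ sum to zero. Up to a term not depending on $b$, the criterion $|y-A^\circ b|^2$ therefore lies between $|\Delta_b|^2-2U|\Delta_b|$ and $|\Delta_b|^2+2U|\Delta_b|$. It follows that $|\Delta_{\beta^\dagger}|\le|\Delta_b|+2U$ for every candidate $b$.

Let $\mathcal F$ be generated by the noise on $\K_0\cup\K_1$. The vectors $\Delta_b$ are determined by $\mathcal F$ and the curves. The condition $\theta(1-2/a)>2d$ gives $L^{2d}\delta_n\le C$. Summing (\ref{cond}) over all pairs of sites of $\K_2$, we get $\E\|\E(\varepsilon\varepsilon^T|\mathcal F)\|\le CL^{-d}$. Hence $\E U^2\le CH^3L^{-d}$.

All candidates satisfy $\|b\|\le H$. By (\ref{norms}) on $\K_2$, the candidate $b$ attached to any fixed pair $(m',R')$ satisfies
\[
\big(\E\|\beta^\dagger-\beta\|_\Gamma^2\big)^{1/2}\le\big(\E\|b-\beta\|_\Gamma^2\big)^{1/2}+CH^{3/2}L^{-d/2}.
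\]
Take $m'=m$ and $R'=\lceil HR\rceil/H$. By Lemma \ref{l2}(a), passing from $R$ to $R'$ multiplies $\Phi_N$ by at most $(R'/R)^2\to1$. So (\ref{up}) and Lemma \ref{l5} bound the square root of the risk of $Y^\dagger$ by $(1+o(1))\Phi_N^{1/2}+CH^{3/2}L^{-d/2}$. The stated bound follows from $(u+v)^2\le(1+1/H)u^2+(1+H)v^2$ and $H^4=o(\ln n)$. If $\mu_j\ge cj^{-\nu}$, Lemma \ref{l2}(c) gives $\Phi_N\ge cN^{-\nu/(\nu+1)}$, which proves the last assertion. \hfill$\Box$

\subsection{Proof of Corollary \ref{c1}}

Here $g_u=\|u\|_\Gamma^2\,g$, so $J=T/\sigma_*^2$ and $T[f]=\tau^2T$. The first claim is Pinsker's computation \cite{pinsker}. Put $h_j=(1-\kappa/\sqrt{\mu_j})_+$ and
\[
\mathcal P(v)=\min_{\kappa>0}\Big\{R^2\kappa^2+v\sum_jh_j^2\Big\}.
\]
Let $v=\sigma_*^2/N$ and let $\beta_j$, $j\ge1$, be the coordinates of $\beta$ along the eigenvectors of $T$. Then $\tr(TS_\Omega(J))$ is the Bayes risk, under $\mathcal N(0,\Omega)$, for estimating $(\sqrt{\mu_j}\beta_j)$ observed in Gaussian white noise of variance $v$. Multiplying the observations by $h_j$ has Bayes risk at most $R^2\kappa^2+v\sum h_j^2$. This rule is Bayes, and the bound is an equality, when $\Omega$ is diagonal with entries $v\mu_j^{-1}(\sqrt{\mu_j}/\kappa-1)_+$ and $\kappa$ is chosen so that $\tr\Omega=R^2$. Hence $\Phi_N=\mathcal P(\sigma_*^2/N)$. As $\kappa\to0$,
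\[
\sum_jh_j^2\sim\frac{\nu^2}{(\nu+1)(\nu+2)}\Big(\frac{c_0}{\kappa^2}\Big)^{1/\nu},
\]
and minimizing in $\kappa$ gives the stated equivalent.

For the spline, take $t=\rho$ and $\kappa=\max_j\rho\sqrt{\mu_j}/(\mu_j+\rho)$. Let $\beta$ be $R$ times a unit eigenvector attaining this maximum, and put
\[
\mathcal L=R^2\kappa^2+\frac{\tau^2}N\sum_j\frac{\mu_j^2}{(\mu_j+\rho)^2}.
\]
Since $h_j\le\mu_j/(\mu_j+\rho)$, we have $\mathcal L\ge\mathcal P(\tau^2/N)$. Since $\mu_j\sim c_0j^{-\nu}$, we also have $\mathcal L\ge c(\rho+k/N)$.

In (\ref{red}), $\Delta=(\widehat T+\rho)^{-1}z$ with $z=A_1^*\varepsilon-\rho\beta$, and
\[
\E|T_\rho^{-1/2}z|^2\le C(\rho+k/N)\le C\mathcal L .
\]
Fix $0<\eta<1/2$. By Lemma \ref{l4}, with probability tending to $1$, both $\widehat T-T$ and $A_1^*\Sigma A_1-\tau^2T$ lie between $-\eta T_\rho$ and $\eta T_\rho$. On this event,
\[
\|\Delta-T_\rho^{-1}z\|_\Gamma\le2\eta|T_\rho^{-1/2}z|,\qquad\E_\epsilon\|T_\rho^{-1}z\|_\Gamma^2\ge\mathcal L-\eta k/N .
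\]
As $\eta$ is arbitrary, $\E\|\Delta\|_\Gamma^2\ge(1-o(1))\mathcal L$. For fixed $n$ the operator $\E_\epsilon[\Delta\otimes\Delta]$ has bounded trace, so (\ref{DP}) shows that $\E(Z_0,\Delta)^2\to\E\|\Delta\|_\Gamma^2$ as $|\bi_0|_\infty\to\infty$. By (\ref{red}) and $N\mathcal L\to\infty$,
\[
\sup_{\bi_0\notin\In}\mathcal R_{\bi_0}(\widehat Y)\ge(1-o(1))\,\mathcal P(\tau^2/N)\sim(\tau^2/\sigma_*^2)^{\nu/(\nu+1)}\Phi_N .
\]
\hfill$\Box$

\end{document}
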